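\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sweep}{\mathbin{\nearrow}}
\newcommand{\Pre}{\mathrm{Pre}}

\title{Two-Clock Hourglass Automata without Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Osada, French, Reynolds,
and Smallbone that language emptiness is decidable for hourglass automata with
at most two clocks. The clocks may be both flipped and stopped. We show that the
valuations reachable along a path of straight moves form a polygon with integer
vertices. The bounded clock space holds only finitely many of these polygons, so
plain forward search terminates. We also give a two-clock automaton, using flips
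and stops, that has no finite time-abstract bisimulation. Hence no refinement of
the original clock regions yields such a bisimulation once clocks can be stopped.
\end{abstract}

\section{Introduction}
A hybrid automaton is a finite control together with real variables that evolve
as time passes. Alur et al.~\cite{achh95} analyse such systems by pushing sets
of valuations forwards through the control graph, a procedure that need not
terminate. For timed automata, whose variables all grow at rate one, Alur and
Dill~\cite{ad94} decide emptiness by grouping valuations into finitely many
\emph{regions}, such that the members of a region can imitate each other's steps.

Regions have been adapted to several richer models with two clocks. B\'erard and
Dufourd~\cite{bd00} decide emptiness when guards may test the sum of the two
clocks; Krishna, Latha, and Reji~\cite{klr26} show that this problem is
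undecidable with three. Krishna, Manasa, and Trivedi~\cite{kmt14} use regions
for two stopwatches, whose rates are $0$ and $1$. The closest work to ours is
that of Osada et al.~\cite{ofrs14}, who introduced \emph{hourglass automata}.
Here the clocks are bounded, and they can be reversed or stopped. Their main
theorem is that emptiness is decidable with at most two clocks. The proof
simulates reversal by a new clock update, defines regions by four conditions,
counts them, and checks five compatibility properties case by case. Stopping is
treated by a further refinement of the regions, and that last step has a gap
(Section~\ref{sec:stop}).

We prove the theorem, stopping included, from one observation. The forward
procedure does only two things to a set of valuations: it sweeps the set in a
horizontal, vertical, or diagonal direction, and it cuts the set with a
rectangle. On polygons whose sides have these directions, neither operation can
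create a non-integer vertex. A sweep creates no vertex at all, and a cut creates
vertices only where a grid line meets a side.

For example, start a 7-minute and an 11-minute glass together. Until the first
runs out, the pair of readings lies on the segment from $(0,0)$ to $(7,7)$. Now
flip the first glass at any moment of this period. The segment is swept in the
direction $(-1,1)$ and cut by the bounds of the clocks, which gives the
quadrilateral with vertices $(0,0)$, $(7,7)$, $(3,11)$, and $(0,11)$.

The tools are standard. Forward search is taken from~\cite{achh95}, and our sets
are a special case of Min\'e's octagons~\cite{mine06}, which extend the zones of
Dill~\cite{dill89}. Henzinger, Majumdar, and Raskin~\cite{hmr05} explain in
general how symbolic search can terminate without a finite bisimulation. What we
add is the integer-vertex invariant. The whole proof is in
Section~\ref{sec:moves}, and it uses no result of~\cite{ofrs14}.

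\section{Applications}
Osada et al.\ propose hourglasses as models of stores, such as silos, that are
filled and drained at the same rate. A store that stands idle is a stopped
clock, so stopping matters for this use. For two stores, our procedure computes
exactly which pairs of levels can occur in each control location, as a finite
union of polygons.

\section{Hourglass Automata}

\subsection{Preliminaries}
We write $\prec$ for either $<$ or $\le$, and $\overline{Z}$ for the closure of
$Z\subseteq\mathbb{R}^2$. A \emph{vertex} of a closed convex set is a point of
the set that is not the midpoint of two other points of it. An inequality
$f\prec k$ is \emph{tight} at $p$ if $f(p)=k$. We use three elementary facts
about a non-empty set $Z$ defined by finitely many linear inequalities with
integer coefficients (see~\cite{schrijver}).
\begin{itemize}
\item $\overline{Z}$ is defined by the same inequalities with $<$ replaced by
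$\le$. (Join any solution of the weakened system to a point of $Z$.)
\item If $Z$ is bounded, a linear form attains its minimum and maximum on
$\overline{Z}$ at vertices.
\item Fourier--Motzkin elimination computes the image of $Z$ under a linear
form with integer coefficients. It also decides whether such a system has a
solution, and whether two systems define the same set.
\end{itemize}

\subsection{Syntax}
We recall the model of~\cite{ofrs14}. By adding unused clocks, we may assume
that there are exactly two, $x$ and $y$, with bounds $c_x,c_y\in\mathbb{N}$. A
\emph{valuation} is a point of the box $B=[0,c_x]\times[0,c_y]$. A \emph{clock
constraint} is a conjunction of strict or non-strict comparisons of a clock with
$0$ or with its bound. We identify a constraint with the set of points of $B$
that satisfy it.

\begin{definition}
A two-clock \emph{hourglass automaton} has a finite alphabet, a finite set of
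locations of which some are initial and some are final, a constraint $I(s)$ for
each location $s$ (its \emph{invariant}), and finitely many transitions
$\langle s,a,\phi,\mu_{\mathit{flip}},\mu_{\mathit{toggle}},s'\rangle$. Here $s$
and $s'$ are locations, $a$ is a letter, $\phi$ is a constraint (the
\emph{guard}), and $\mu_{\mathit{flip}},\mu_{\mathit{toggle}}\subseteq\{x,y\}$.
\end{definition}

A \emph{direction map} $d$ gives each clock one of the symbols $+1,-1,+0,-0$.
Their numerical values form the \emph{rate vector} of $d$. \emph{Flipping} a
clock changes its sign, and \emph{toggling} it exchanges $1$ and $0$ while
keeping the sign.

\subsection{Timed and Untimed Languages}
A \emph{state} is a triple $(s,d,v)$ with $v\in I(s)$. It is initial if $s$ is
initial, both clocks have direction $+1$, and $v=(0,0)$. There are two kinds of
step.
\begin{itemize}
\item A \emph{delay} of length $t\ge0$ changes the value of a clock $z$ with
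rate $r_z$ from $v_z$ to $\min(c_z,\max(0,v_z+tr_z))$. Thus a clock rests when
it arrives at the end of its range. The invariant must hold throughout.
\item An \emph{action} follows a transition from $s$ to $s'$ whose guard
contains $v$, provided that $v\in I(s')$. It applies the flips and toggles to
$d$ and leaves $v$ unchanged.
\end{itemize}
A \emph{run} is a finite sequence of steps from an initial state, and it is
\emph{accepting} if it ends in a final location. Consecutive delays can be
merged and a last delay can be dropped, so it makes no difference whether delays
and actions are required to alternate. The \emph{timed language} records the
letters of the accepting runs with their times, and the \emph{untimed language}
records only the letters. One is empty exactly when the other is.

\section{Hourglass Steps as Straight Moves}
\label{sec:moves}
We first put both kinds of step in a common form. A \emph{rectangle} is a subset
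of $B$ defined by comparisons of single clocks with integers. A \emph{move} is a
triple $(G,e,H)$, where $G$ and $H$ are rectangles and $e\in\{-1,0,1\}^2$. It
\emph{takes $v$ to $w$} if $v\in G$, $w\in H$, and $w=v+te$ for some $t\ge0$.

The \emph{move graph} has the pairs $(s,d)$ as nodes, and the following edges.
\begin{itemize}
\item For each transition from $s$ to $s'$ with letter $a$ and guard $\phi$,
there is an $a$-labelled edge from $(s,d)$ to $(s',d')$ with the move
$(I(s)\cap\phi,\,(0,0),\,I(s'))$. Here $d'$ is $d$ after the flips and toggles.
\item For each set $K$ of clocks with non-zero rate in $d$, there is an
unlabelled loop at $(s,d)$ with the move $(G_K,e_K,I(s))$. Here $e_K$ is the
rate vector with the coordinates in $K$ set to zero, and $G_K$ is the part of
$I(s)$ where each clock in $K$ is at the end of the range that it runs towards.
\end{itemize}

\begin{lemma}
\label{lem:moves}
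The labelled edges perform exactly the actions. Each use of an unlabelled loop
is a delay, and each delay is a sequence of at most three uses of these loops.
\end{lemma}
\begin{proof}
The first claim restates the definition. If the loop for $K$ takes $v$ to $w$,
then the segment from $v$ to $w$ lies in the convex set $I(s)\subseteq B$. Along
it, the clocks in $K$ rest at their ends and the others move at their rates, so
it is a delay. Conversely, split a delay at the instants, at most two, at which
a clock arrives at the end that it runs towards. Each piece is a use of the loop
for the set $K$ of running clocks that are already at those ends when the piece
begins.
\end{proof}

Write $Z\sweep e=\{z+te : z\in Z,\ t\ge0\}$. The set of points to which the move
$(G,e,H)$ takes the points of $Z$ is
\begin{equation}
\label{eq:post}
\bigl((Z\cap G)\sweep e\bigr)\cap H .
\end{equation}
It remains to find a finite family of sets that is closed under this operation.

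\subsection{Clock Zones}
\begin{definition}
A \emph{basic inequality} has the form $ax+by\prec k$, where
$a,b\in\{-1,0,1\}$ are not both zero and $k\in\mathbb{Z}$. An \emph{integral
zone} is a set $Z\subseteq\mathbb{R}^2$, defined by finitely many basic
inequalities, such that every vertex of $\overline{Z}$ lies in $\mathbb{Z}^2$.
The empty set is an integral zone.
\end{definition}

Only finitely many integral zones lie in $B$, because a basic inequality with
$|k|>c_x+c_y$ is true on all of $B$ or false on all of $B$.

\begin{lemma}
\label{lem:cut}
If $Z$ is an integral zone and $R$ is a rectangle, then $Z\cap R$ is an integral
zone.
\end{lemma}
\begin{proof}
The inequalities of $Z$ and $R$ together define $Z\cap R$. Let $p$ be a vertex
of $\overline{Z\cap R}$. If no inequality of $R$ is tight at $p$, then
$\overline{Z\cap R}$ and $\overline{Z}$ agree near $p$. So $p$ is a vertex of
$\overline{Z}$, and hence an integer point.

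Otherwise one coordinate of $p$, say $p_x$, is an integer. Some inequality
$ax+by\prec k$ of $Z$ or $R$ with $b\neq0$ is tight at $p$, or else $p$ would be
the midpoint of a short vertical segment in $\overline{Z\cap R}$. As $b=\pm1$,
the other coordinate $p_y=b(k-ap_x)$ is also an integer.
\end{proof}

\begin{lemma}
\label{lem:sweep}
If $Z$ is a bounded integral zone and $e\in\{-1,0,1\}^2$, then $Z\sweep e$ is an
integral zone, and its inequalities can be computed from those of $Z$.
\end{lemma}
\begin{proof}
Assume that $Z\neq\emptyset$ and $e\neq(0,0)$. The level sets of the form
$h(x,y)=e_yx-e_xy$ are the lines parallel to $e$. The image $h(Z)$ is an
interval whose end points are values of $h$ at vertices of $\overline{Z}$, and
so are integers. Thus the condition $h(v)\in h(Z)$ is a pair of basic
inequalities.

We claim that $Z\sweep e$ is defined by this pair, together with those
inequalities $f\prec k$ of $Z$ for which $f(e)\le0$. All of these hold on $Z$
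and are preserved by moving in the direction $e$. Conversely, let $v$ satisfy
them. Since $h(v)\in h(Z)$, we have $v=z+te$ for some $z\in Z$ and some real
$t$. If $t\ge0$, we are done. If $t<0$, then each omitted inequality also holds
at $v$, since $f(e)>0$ gives $f(v)<f(z)$. So $v\in Z$, and the claim follows.

As $\overline{Z}$ is compact, the closure of $Z\sweep e$ is
$\overline{Z}\sweep e$. For $p\in\overline{Z}$ and $t>0$, the point $p+te$ is
the midpoint of $p$ and $p+2te$. Hence every vertex of $\overline{Z}\sweep e$
lies in $\overline{Z}$, where it is again a vertex, and so an integer point.
\end{proof}

\begin{theorem}
\label{thm:main}
Emptiness is decidable for hourglass automata with at most two clocks, with both
flips and toggles allowed. Moreover, a finite automaton for the untimed language
can be computed.
\end{theorem}
\begin{proof}
Consider the pairs $(q,Z)$, where $q$ is a node of the move graph and
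$Z\subseteq B$ is a non-empty integral zone. There are finitely many. For each
edge from $q$ to $q'$, let $Z'$ be the set~\eqref{eq:post} given by its move. By
Lemmas~\ref{lem:cut} and~\ref{lem:sweep}, $Z'$ is a computable integral zone in
$B$. If it is non-empty, join $(q,Z)$ to $(q',Z')$, keeping the label of the
edge if it has one. The initial pairs are $((s,d),\{(0,0)\})$ for the initial
states $(s,d,(0,0))$, and a pair is final if its location is final.

By induction on the length of a path of the move graph, the zone computed along
the path is exactly the set of points to which its successive moves can take
$(0,0)$. So the path lifts to a path of pairs if and only if its moves can be
carried out. By Lemma~\ref{lem:moves}, the finite automaton of pairs accepts
exactly the untimed language. We build it by forward search, and test whether a
final pair is reached.
\end{proof}

The same proof allows comparisons of a clock with any integer, and two kinds of
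update. A reset $x:=0$ is the move $(B,(-1,0),B\cap\{x=0\})$. An update
$x:=c-x$, for an integer $0\le c\le c_x$ and enabled when $x\le c$, is a cut
followed by a reflection that preserves basic inequalities and integer points.
An unbounded clock that never runs backwards can be given a bound above all the
constants used with it, without changing the language. So the proof also covers
two-clock timed automata with these updates and without diagonal constraints,
which serve as the intermediate model in~\cite{ofrs14}.

\section{Stopping Time}
\label{sec:stop}
Stopped clocks needed no separate treatment above, since they only put a zero in
the vector $e$. This section, which is not used in Theorem~\ref{thm:main},
explains why they obstruct the region method.

The regions of~\cite{ofrs14} record the integer parts of the clocks, which
fractional parts vanish, their order, and how their sum compares with $1$. To
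allow stopping, Section~5 of that paper also compares each fractional part with
$\frac12$, and asserts that equivalent valuations can match each other's delays.
However, let $c_x=c_y=2$ and let both clocks run forwards. The valuations
$(0.8,0.4)$ and $(0.9,0.2)$ are equivalent. The first can reach $(0.9,0.5)$,
whereas the second reaches $y=0.5$ only at $(1.2,0.5)$, in a different region.

No finer partition repairs this. A \emph{time-abstract bisimulation} is an
equivalence on states under which equivalent states can match each other's
steps and arrive at equivalent states. An action must be matched by an action
with the same letter, and a delay by a delay of any length.

\begin{lemma}
There is a two-clock hourglass automaton, with flips and toggles, on which every
time-abstract bisimulation has infinitely many classes.
\end{lemma}
\begin{proof}
Take $c_x=c_y=1$ and a single location with invariant $B$. Give it seven loops
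with distinct letters. Four are unguarded, and each flips or toggles one clock.
The other three only test $y\le0$, $x>0$, and $x<1$, respectively.

Fix a time-abstract bisimulation. The first four loops lead deterministically
from any direction map to any other, so whether $(s,d,v)$ and $(s,d,w)$ are
equivalent does not depend on $d$. This gives an equivalence on $B$. Call a
subset of $B$ \emph{stable} if it is a union of classes. The three tested sets
are stable, and so are Boolean combinations of stable sets. If $U$ is stable,
then so is the set $\Pre_r(U)$ of valuations from which a delay with rate vector
$r$ leads into $U$.

In particular, $\{y<x\}=\Pre_{(-1,-1)}(\{y=0,\ x>0\})$ is stable. Suppose that
$\{x<\alpha\}$ is stable, where $0<\alpha\le1$. Then so are
\begin{align*}
\{x+y<\alpha\}&=\Pre_{(1,-1)}(\{y=0,\ x<\alpha\}),\\
W&=\{x+y<\alpha\}\setminus\{y<x\},\\
\{x<\alpha/2\}&=\Pre_{(0,1)}(W)\cup\Pre_{(0,-1)}(W).
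\end{align*}
Starting from $\alpha=1$, we find that $\{x<2^{-n}\}$ is stable for every $n$.
So the valuations $(2^{-n},0)$ are pairwise inequivalent.
\end{proof}

The set $W$ for $\alpha=1$ has the vertex $(\frac12,\frac12)$, where two
diagonal sides cross. A bisimulation is forced to respect such intersections.
Forward search never forms them, because it intersects a zone only with
rectangles.

\section{Conclusion and Future Work}
In this paper, we decided emptiness for hourglass automata with at most two
clocks by showing that cuts and sweeps preserve integral zones. Flipping,
stopping, and resting at a bound are all instances of one kind of move.

Both closure lemmas use the plane. There, a vertex on a grid line is fixed by
one further equation, and the lines parallel to a direction are the level sets
of one form. The argument therefore says nothing about three or more clocks, or
about rates outside $\{-1,0,1\}$. It would be interesting to know which
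restrictions on such systems keep the reachable sets integral.

\end{document}
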